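# A Short Proof of Long-Term Effect Identification with Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

An experiment often ends before the outcome of interest can be measured. Kaynar and Mitrofanov address this by learning a set of causal graphs from the experiment and a historical sample, and then selecting surrogates and control variables from each graph. Their main theorem says that the true long-term effect is among the values so obtained. Its proof passes through the back-door criterion, a d-separation argument in a modified graph, and the do-calculus. We give a short, self-contained proof that uses none of these. Once the selected variables are held fixed, the joint distribution splits into two factors, one containing the treatment and the other the outcome. The identification formula then follows from the law of total probability. Under the same assumptions, the argument shows that every learned graph gives the true effect.

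*Key words*: causal inference; surrogates; long-term effects; PC algorithm; factorization

## 1. Introduction

A subsidy or a training program is usually judged by outcomes that appear years after it has been tested. Surrogate methods shorten the wait. Prentice (1989) asked that the outcome be independent of the treatment given a short-term surrogate. Athey et al. (2019) showed that this condition, imposed on several surrogates and covariates, identifies the long-term effect from two comparable samples. One is an experiment that lacks the outcome, and the other is a historical sample that lacks the treatment.

This leaves the question of which variables to use. Kaynar and Mitrofanov (n.d.), henceforth KM, answer it with COMB-PC, a two-sample version of the PC algorithm (Spirtes et al. 2000). They show that its output contains the true graph (their Theorem 2) and derive an adjustment formula from a graph (their Proposition 3). Together these give their main result, the recovery of the long-term effect (their Theorem 3).

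The only earlier proof of this result that we know is theirs. Its learning half imports three lemmas and Meek's (1995) analysis of the orientation rules. Its identification half verifies a back-door criterion for sets of variables, proves a d-separation statement in a graph with edges removed, and ends with an eight-step derivation using the do-calculus.

In this paper we work directly with the factors of the joint distribution. The techniques have well-known sources. Our treatment of COMB-PC is the standard argument of Spirtes et al. (2000) and Meek (1995), written out in full. Grouping factors on the two sides of a separator is the idea behind moralization (Lauritzen et al. 1990). Propagating orientations along a shortest directed path is also standard (see Perković et al. 2017, Lemma B.1), and the closing calculation is that of Athey et al. (2019). What we add is the observation that KM's selection rule supplies the required split directly.

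### 1.1. Contributions

- *An elementary proof.* We replace the identification half of KM's proof by one partition of the nodes. The whole proof of the main theorem, including the learning half, is in Appendix A. It invokes no outside theorem on graphical models.
- *A stronger conclusion.* The partition works for any learned graph, even one with wrongly oriented edges. Hence all learned graphs give the same, correct effect. When the full joint distribution is observed, identifiability over such a class of graphs follows from Perković (2020, Theorem 3.6). Our statement concerns KM's two-sample formula, in which treatment and outcome are never observed together.

We fix terminology in §2 and the assumptions in §3. The results are stated in §4 and §5, and §6 discusses their scope.

## 2. Graphical Causal Models

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$. The *family* of a node $A$ consists of $A$ and its parents $Pa(A)$. The *nondescendants* of $A$ are the other nodes that no directed path from $A$ reaches. The *skeleton* is the underlying undirected graph.

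A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its edges on the path point into it, and a *noncollider* otherwise. A path $A - B - C$ is *unshielded* if $A$ and $C$ are nonadjacent. A *v-structure* is an unshielded path $A\to B\leftarrow C$. We write $\mathcal G\sim\mathcal H$ when two DAGs have the same skeleton and the same v-structures.

**Definition 1 (d-separation).** A set $\mathbf C$ *blocks* a path if some noncollider lies in $\mathbf C$, or if some collider is outside $\mathbf C$ and has no descendant in $\mathbf C$. It *d-separates* two nodes outside $\mathbf C$ if it blocks every path between them. DAGs with the same d-separations are *Markov equivalent*.

**Definition 2 (Back-door path; Pearl 2000).** A *back-door path* from $A$ to $B$ is a path from $A$ to $B$ whose first edge points into $A$.

## 3. Problem Setup

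Let $\mathbf V=\{W\}\cup\mathbf X\cup\{Y\}$, where $W$ is a binary treatment, $\mathbf X$ is a set of short-term variables, and $Y$ is a long-term outcome with finite mean. As in KM, all variables are discrete. Write $P$ for the distribution of $\mathbf V$ in the experimental population, where $Y$ is not recorded. Write $P_O$ for the distribution of $\mathbf X\cup\{Y\}$ in the observational population. The target, defined in the experimental population, is

$$\tau^*=E[Y\mid do(W=1)]-E[Y\mid do(W=0)].$$

Call a DAG on $\mathbf V$ *admissible* if $W$ has no parents, $Y$ has no children, and $W$ and $Y$ are nonadjacent.

### 3.1. Assumptions on the Graph and the Two Samples

**Assumption 1 (Causal model).** *There is a causal DAG $\mathcal G^*$ on $\mathbf V$ in which, under $P$, each variable is independent of its nondescendants given its parents. By the chain rule,*

$$P(\mathbf v)=\prod_{A\in\mathbf V}P\big(a\mid pa_{\mathcal G^*}(A)\big).\tag{1}$$

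*The intervention $do(W=w)$ removes the factor of $W$ and sets $W=w$ in the others.*

**Assumption 2 (Design).** *The graph $\mathcal G^*$ is admissible, and both treatment arms have positive probability.*

**Assumption 3 (Comparability).** *For $\mathbf C\subseteq\mathbf X$, we have $P_O(y\mid\mathbf c)=P(y\mid\mathbf c)$ whenever $P(\mathbf c)>0$.*

The *available tests* of $A\perp\!\!\!\perp B\mid\mathbf C$ are of two kinds. The experimental sample is used when $A$, $B$ and $\mathbf C$ avoid $Y$. The observational sample is used when $B=Y$ and both $A$ and $\mathbf C$ avoid $W$.

**Assumption 4 (Oracle).** *An available test reports independence exactly when $\mathbf C$ d-separates $A$ and $B$ in $\mathcal G^*$.*

These restate, in order, KM's Assumptions 1 and 3, their Assumptions 4 and 5, their Assumption 6, and their Assumption 7. Given the oracle, their faithfulness assumption is not needed separately.

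## 4. Causal Structure Learning from the Two Samples

We restate KM's Algorithms 1 and 2 as one procedure.

> **Algorithm 1: COMB-PC**
>
> 1. Join every pair of nodes except $\{W,Y\}$. For each joined pair $\{A,B\}$, run the available tests in order of increasing $|\mathbf C|$. At the first reported independence, delete the edge and record the conditioning set as $Sep(A,B)$.
> 2. Orient an unshielded path $A-B-C$ as $A\to B\leftarrow C$ if it avoids $Y$, $B\ne W$, and $B\notin Sep(A,C)$.
> 3. Orient all edges at $W$ away from $W$, and all edges at $Y$ into $Y$.
> 4. Apply Meek's rules, which turn an undirected edge $A-B$ into $A\to B$ in the following situations.
>    - (R1) $C\to A$, with $B,C$ nonadjacent.
>    - (R2) $A\to C\to B$.
>    - (R3) $A-C\to B$ and $A-D\to B$, with $C,D$ nonadjacent.
>    - (R4) $A-C\to D\to B$ and $A-D$, with $B,C$ nonadjacent.
> 5. Return the class $\mathbf G$ represented by the resulting graph, that is, all DAGs obtained by orienting its remaining edges without creating a new v-structure.

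**Theorem 1 (KM, Theorem 2).** *Under Assumptions 2 and 4, $\mathcal G^*\in\mathbf G$, and every $\mathcal G\in\mathbf G$ is admissible and satisfies $\mathcal G\sim\mathcal G^*$. Moreover, every $\mathcal G\in\mathbf G$ is Markov equivalent to $\mathcal G^*$.*

Only the first sentence is used below. The second follows from it by a theorem of Verma and Pearl (1990), which we prove in Appendix B for completeness.

## 5. Identification of the Long-Term Effect

For an admissible DAG $\mathcal G$, KM's Algorithms 3 and 4 select the following sets.

**Definition 3 (Surrogates and controls).** The set $\mathbf S_{\mathcal G}$ consists of the next-to-last nodes of the directed paths from $W$ to $Y$. Equivalently, it consists of the parents of $Y$ that are descendants of $W$. The set $\mathbf Z_{\mathcal G}$ consists of the next-to-last nodes of those back-door paths from a node of $\mathbf S_{\mathcal G}$ to $Y$ that have no noncollider in $\mathbf S_{\mathcal G}$.

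Let $\mathbf s$ and $\mathbf z$ range over the values of these sets. KM's adjustment formula, and the effect computed from it, are

$$Q_{\mathcal G}(y\mid w)=\sum_{\mathbf s,\mathbf z}P_O(y\mid\mathbf s,\mathbf z)\,P(\mathbf s\mid w,\mathbf z)\,P(\mathbf z),\tag{2}$$

$$\tau_{\mathcal G}=\sum_y y\,\big(Q_{\mathcal G}(y\mid1)-Q_{\mathcal G}(y\mid0)\big).$$

Terms of weight zero are omitted. Each factor in (2) can be obtained from one of the two samples.

**Proposition 1 (Surrogate adjustment).** *Under Assumptions 1–3, let $\mathcal G$ be an admissible DAG with $\mathcal G\sim\mathcal G^*$. Then, under $P$,*

$$\text{(i)}\ \ W\perp\!\!\!\perp\mathbf Z_{\mathcal G},\qquad\qquad\text{(ii)}\ \ W\perp\!\!\!\perp Y\mid\mathbf S_{\mathcal G},\mathbf Z_{\mathcal G}.$$

*Consequently, $Q_{\mathcal G}(y\mid w)=P(y\mid do(W=w))$.*

The case $\mathcal G=\mathcal G^*$ gives KM's Proposition 3. The idea behind (ii) is to collect everything that can be reached from the surrogates through a back door. This region contains the treatment, and every parent of $Y$ inside it is a control. Fixing the surrogates and controls therefore cuts it off from the rest of the product (1).

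**Theorem 2 (Average treatment effect consistency).** *Under Assumptions 1–4, $\mathcal G^*\in\mathbf G$ and $\tau_{\mathcal G}=\tau^*$ for every $\mathcal G\in\mathbf G$. In particular, $\tau^*=\tau_{\mathcal G^*}\in\{\tau_{\mathcal G}:\mathcal G\in\mathbf G\}$.*

The last assertion is KM's Theorem 3. The first shows that their set of candidate effects has one element, so it is enough to evaluate (2) on a single learned graph.

**Remark 1.** We use Pearl's definition of a back-door path, which allows colliders. The informal description in KM's §2.2 includes the word "unblocked". This cannot mean unblocked by the empty set, because the adjustment formula would then be false. Let $W,A,C$ be independent fair bits, and set $S=W+A$, $B=A+C$ and $Y=S+B+C$ in both populations. Definition 3 gives the controls $\{B,C\}$, while the narrower reading gives $\{B\}$. The pair $(S,B)$ determines $C$ except at $(1,1)$, where $E[C\mid S,B]=1/2$. So $E[C\mid S,B]$ averages $3/8$ under treatment and $5/8$ under control. With the controls $\{B\}$, the formula gives $3/4$, whereas $\tau^*=1$.

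## 6. Conclusion, Limitations, and Future Research

KM's consistency theorem rests on two independence statements, and both can be read from the factorization of the true distribution. Any learned graph carries enough information to select variables for which they hold. Like the original, our result assumes error-free tests and no hidden common causes. A natural next question is which testing errors leave the partition in the proof intact, and so leave the effect identified.

## References

Susan Athey, Raj Chetty, Guido W. Imbens, and Hyunseung Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.

Nur Kaynar and Dmitry Mitrofanov. Long-term policy impact estimation with causal structure learning. Manuscript, n.d.

Tomáš Kočka, Remco R. Bouckaert, and Milan Studený. On characterizing inclusion of Bayesian networks. In *Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2282.

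Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

Christopher Meek. Causal inference and causal explanation with background knowledge. In *Uncertainty in Artificial Intelligence*, pages 403–410, 1995.

Judea Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

Emilija Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Uncertainty in Artificial Intelligence*, 2020. arXiv:1910.02997.

Emilija Perković, Markus Kalisch, and Marloes H. Maathuis. Interpreting and using CPDAGs with background knowledge. In *Uncertainty in Artificial Intelligence*, 2017. arXiv:1707.02171.

Ross L. Prentice. Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine*, 8(4):431–440, 1989.

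Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

## Appendix

### A. Proofs

**Proof of Theorem 1, first sentence.** Parents and descendants refer to $\mathcal G^*$.

*Part 1: the skeleton.* Adjacent nodes are never d-separated, so no true edge is deleted. Let $\{A,B\}\neq\{W,Y\}$ be a nonadjacent pair. Name the nodes so that $A$ is a nondescendant of $B$, with $B=Y$ if the pair contains $Y$.

The set $Pa(B)$ blocks every path from $B$ to $A$. A path that starts through a parent of $B$ has that parent as a noncollider. A path that starts through a child cannot be directed all the way to $A$. Its first collider is a descendant of $B$, so by acyclicity neither that collider nor any of its descendants is in $Pa(B)$.

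Since $Y\notin Pa(B)$ and $W\notin Pa(Y)$, this test is available. Step 1 therefore finds the true skeleton.

*Part 2: the arrows.* An unshielded path $A-B-C$ avoiding $Y$ is blocked by $Sep(A,C)$. Hence $B$ is a collider exactly when $B\notin Sep(A,C)$. As $W$ is never a collider, Step 2 orients exactly the true v-structures that avoid $Y$. Step 3 is correct by admissibility. It orients the remaining v-structures, because $Y$ can occur in one only as the collider. At this point,

$$\text{every arrow is correct, and no undirected edge belongs to a v-structure of }\mathcal G^*.\tag{3}$$

Each rule in Step 4 preserves (3). Suppose that a rule draws $A\to B$ while $\mathcal G^*$ contains $B\to A$. Under R2, $\mathcal G^*$ has a cycle. Under R1, it contains $C\to A\leftarrow B$. Acyclicity forces $C\to A\leftarrow D$ under R3, and $C\to A\leftarrow B$ under R4. Each of the last three is a v-structure using an edge that was still undirected, contrary to (3).

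By (3), the final graph has exactly the v-structures of $\mathcal G^*$, and $\mathcal G^*\in\mathbf G$. Every $\mathcal G\in\mathbf G$ then satisfies $\mathcal G\sim\mathcal G^*$, and it is admissible by Steps 1 and 3. □

**Proof of Proposition 1.** Write $\mathbf S=\mathbf S_{\mathcal G}$ and $\mathbf Z=\mathbf Z_{\mathcal G}$. In both $\mathcal G$ and $\mathcal G^*$, the set $Pa(Y)$ consists of the neighbors of $Y$ in the common skeleton.

*Part 1: statement (i).* A shortest directed path in $\mathcal G^*$ from $W$ to a given node is also directed in $\mathcal G$. Indeed, its consecutive triples are unshielded and its first edge leaves $W$ in both graphs, so a first reversed edge would create a new v-structure. Thus the nondescendants of $W$ in $\mathcal G$ are nondescendants in $\mathcal G^*$. Since $W$ has no parents, Assumption 1 makes them jointly independent of $W$.

A back-door path to $Y$ has at least two edges, as $Y$ has no children. Its next-to-last node is thus a noncollider and a parent of $Y$. Hence $\mathbf Z\subseteq Pa(Y)\setminus\mathbf S$, and this set consists of nondescendants of $W$ in $\mathcal G$. This proves (i).

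*Part 2: statement (ii).* If $\mathbf S=\emptyset$, then $\mathbf Z=\emptyset$ and $Y$ is a nondescendant of $W$ in $\mathcal G$, so Part 1 gives (ii).

Otherwise, delete $\mathbf S\cup\{Y\}$ from the skeleton. Let $\mathbf K$ be the union of the connected components that contain a $\mathcal G$-parent of a surrogate. Let $\mathbf L$ be the union of the other components. Three facts hold.

(a) $W\in\mathbf K$. To see this, follow a directed path in $\mathcal G$ from $W$ to $Y$ until it first meets $\mathbf S$.

(b) $\mathbf K\cap Pa(Y)\subseteq\mathbf Z$. If $B\in\mathbf K\cap Pa(Y)$, then $\mathcal G$ has a path $S\leftarrow\cdots B\to Y$ with $S\in\mathbf S$ and all interior nodes in $\mathbf K$. This back-door path puts $B$ in $\mathbf Z$.

(c) For $C\ne Y$, the family of $C$ in $\mathcal G^*$ does not meet both $\mathbf K$ and $\mathbf L$. Suppose it contains $A\in\mathbf K$ and $B\in\mathbf L$. These nodes are nonadjacent, so $A\to C\leftarrow B$ is a v-structure of $\mathcal G^*$, and hence of $\mathcal G$. Being adjacent to two different components, $C$ lies in $\mathbf S$. But then $B$ is a $\mathcal G$-parent of a surrogate, contradicting $B\in\mathbf L$.

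Now fix $\mathbf s,\mathbf z$ with $P(\mathbf s,\mathbf z)>0$. Let $\mathbf k$ and $\mathbf l$ denote values of $\mathbf K\setminus\mathbf Z$ and $\mathbf L\setminus\mathbf Z$. By (b), the factor of $Y$ in (1) does not depend on $\mathbf k$. No other factor depends on $y$, and by (c) none depends on both $\mathbf k$ and $\mathbf l$. Therefore

$$P(\mathbf k,\mathbf l,y\mid\mathbf s,\mathbf z)=f(\mathbf k)\,g(\mathbf l,y)$$

for some functions $f$ and $g$. We have $W\in\mathbf K\setminus\mathbf Z$ by (a) and because $W\notin Pa(Y)$. This proves (ii).

*Part 3: the formula.* The factor of $W$ in (1) is $P(w)$, so removing it amounts to conditioning on $W=w$. Hence

$$P(y\mid do(W=w))=P(y\mid w)=\sum_{\mathbf s,\mathbf z}P(y\mid\mathbf s,\mathbf z,w)\,P(\mathbf s\mid w,\mathbf z)\,P(\mathbf z\mid w).$$

The first factor in the sum equals $P_O(y\mid\mathbf s,\mathbf z)$ by (ii) and Assumption 3. The last equals $P(\mathbf z)$ by (i). The sum is therefore $Q_{\mathcal G}(y\mid w)$. □

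**Proof of Theorem 2.** By the first sentence of Theorem 1, $\mathcal G^*\in\mathbf G$ and Proposition 1 applies to every $\mathcal G\in\mathbf G$. Taking the difference of the means for $w=1$ and $w=0$ gives $\tau_{\mathcal G}=\tau^*$. □

### B. Markov Equivalence

This appendix proves the second sentence of Theorem 1. Theorem 2 does not depend on it.

The *moral graph* of a DAG joins two nodes when they lie in a common family. It is determined by the skeleton and the v-structures. We use the following criterion of Lauritzen et al. (1990). Let $\mathbf T=\{A,B\}\cup\mathbf C$, and form the moral graph of the subgraph induced by $\mathbf T$ and its ancestors. Then $A$ and $B$ are d-connected (not d-separated) given $\mathbf C$ exactly when this moral graph has a path from $A$ to $B$ avoiding $\mathbf C$. The induced subgraph is the whole DAG when all childless nodes lie in $\mathbf T$.

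**Lemma 1 (Verma and Pearl 1990).** *If $\mathcal G\sim\mathcal H$, then $\mathcal G$ and $\mathcal H$ are Markov equivalent.*

**Proof of Lemma 1.** Suppose $A$ and $B$ are d-connected given $\mathbf C$ in $\mathcal G$. By symmetry, it suffices to show the same in $\mathcal H$. Deleting a node from both graphs preserves $\sim$ and cannot create a d-connection. We may thus assume that deleting any node outside $\mathbf T$ destroys the d-connection in $\mathcal G$. By the criterion, all childless nodes of $\mathcal G$ then lie in $\mathbf T$, and the common moral graph $\mathcal M$ has a path from $A$ to $B$ avoiding $\mathbf C$. Let $\pi$ be a shortest such path. If all childless nodes of $\mathcal H$ lie in $\mathbf T$, the criterion finishes the proof.

Otherwise, some $U\notin\mathbf T$ is childless in $\mathcal H$ and has a child $U'$ in $\mathcal G$. The neighbors of $U$ in $\mathcal M$ are its $\mathcal H$-parents. They are pairwise joined in $\mathcal M$, so $\pi$ avoids $U$.

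As in Kočka et al. (2001, proof of Lemma 4.2), every $\mathcal G$-parent $R$ of $U$ is a $\mathcal G$-parent of $U'$. Indeed, $R$ and $U'$ are adjacent, or else $R\to U\leftarrow U'$ would be a v-structure of $\mathcal H$ alone. Acyclicity then gives $R\to U'$ in $\mathcal G$.

It follows that all childless nodes of $\mathcal G-U$ lie in $\mathbf T$, and that its moral graph is $\mathcal M-U$, which contains $\pi$. So the d-connection survives the deletion of $U$, a contradiction. □
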